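# Saddle Points of Zero-Sum LQG Games with Private Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum linear-quadratic-Gaussian (LQG) game with private observations, two players steer one linear system and each sees only its own noisy measurements. Equations for linear saddle points of such games go back to Willman (1969). To our knowledge, no general existence theorem or convergent algorithm has been known. We give both for discrete time and any finite horizon. Every such game has a value, possibly infinite, and both players can restrict themselves to linear feedback plus private Gaussian noise. A saddle point of this form exists when an explicit curvature margin is positive, and the value is infinite when the margin is negative. The noise cannot be omitted in general. The proof builds on the observation of Zheng, King and Lu (2026) that the Nikaido–Isoda gap of an entropy-regularized zero-sum Markov game satisfies a Polyak–Łojasiewicz inequality. We prove such an inequality without a Bellman equation and deduce the minimax theorem from it. A gradient method on the gap then finds an $\epsilon$-saddle point with a number of arithmetic operations polynomial in the problem size, a condition number and $1/\epsilon$.

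**Table 1.** Results on linear-quadratic games under different information patterns.

| Work | Information | Saddle point or equilibrium | Computation |
|---|---|---|---|
| Behn & Ho (1968); Rhodes & Luenberger (1969) | One player has perfect or no measurements | In special cases | Riccati-type equations |
| Başar (1981) | Identical measurements | Under Riccati-type conditions | Riccati-type equations |
| Gupta et al. (2014) | Strategy-independent common beliefs | Under stage-game conditions | Backward induction |
| Willman (1969); Bagchi & Olsder (1981) | Private | If coupled equations are solvable | No guarantee |
| Guan et al. (2025) | Private | Not established | Convergence observed numerically |
| **This work** | **Private** | **Whenever the margin is positive** | $\mathrm{poly}(n,\kappa,1/\epsilon)$ |

## 1 Introduction

Zero-sum linear-quadratic games are a basic model of pursuit and evasion and of control against an adversary. If both players see the state, a Riccati recursion solves the game. If they share one noisy measurement, they also share a Kalman filter, and much of that theory survives.

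Opponents rarely share their sensors, however. With private measurements, each player must estimate the state, the opponent's estimate, the opponent's estimate of that estimate, and so on. Each action also changes what the opponent learns. There is then no common state on which to run a Riccati recursion. Başar (2014) surveys these difficulties.

The usual existence arguments do not apply to linear strategies either. The payoff is neither convex in one player's feedback gains nor concave in the other's. The gains range over a noncompact set, and many gains admit no best response. Section 4 gives a two-period game in which the first-order equations for pure linear strategies have a solution that is not a saddle point. This leaves the following question.

> *Does a zero-sum LQG game with private observations have a saddle point in linear-Gaussian strategies, and can one be computed efficiently?*

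### 1.1 Related Works

**LQG games with asymmetric information.** Behn & Ho (1968) and Rhodes & Luenberger (1969) solve cases where the hierarchy of estimates terminates. Willman (1969) and Bagchi & Olsder (1981) allow private noisy measurements on both sides in continuous time. They characterize linear solutions by coupled equations whose general solvability is left open. Gupta et al. (2014) require common-information beliefs that do not depend on the strategies, and Hambly et al. (2023) study belief corrections based on the opponent's actions. Guan et al. (2025) derive best responses under private observations and report numerical convergence of their iteration. Gaussian randomization is known to be optimal in particular pursuit and jamming games (Başar & Mintz, 1973; Başar, 1983).

**Gradient domination in games.** Yang et al. (2020) and Daskalakis et al. (2020) show that best-response values inherit gradient domination from the players' own problems. Zhang et al. (2019) obtain related results for linear-quadratic games with full information. Our starting point is Zheng et al. (2026). For entropy-regularized Markov games, they prove a Polyak–Łojasiewicz (PŁ) inequality for the Nikaido–Isoda (NI) gap (Nikaido & Isoda, 1955), and they use the gap as a penalty in bilevel optimization. Their proof takes the minimax equality from a Bellman contraction. In our setting that equality is what must be proved.

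**Output-feedback control.** Against a fixed opponent we use the classical Youla, or purified-output, parameterization (Youla et al., 1976; Ben-Tal et al., 2006). Furieri et al. (2020) derive gradient domination from it for a single objective. The log-determinant barrier below resembles that of minimum-entropy control (Mustafa & Glover, 1990).

### 1.2 Main Contributions of This Work

- We prove a PŁ inequality for the regularized NI gap using only weak duality. A small gradient also forces each player's problem to have the right curvature, which is not automatic here.
- We prove that linear-Gaussian strategies achieve the value against all nonlinear randomized strategies. No nesting of information, weak coupling or short horizon is assumed.
- We give an algorithm, continuation with Nikaido–Isoda correction (CONIC), and prove a polynomial complexity bound for it.

## 2 Zero-Sum LQG Games with Private Observations

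### 2.1 The Game and Its Gaussian Strategies

For $t=1,\dots,T$, the minimizer chooses $u_t$ and the maximizer chooses $v_t$. The dynamics and payoff are
$$x_{t+1}=\mathsf A_tx_t+\mathsf B^1_tu_t+\mathsf B^2_tv_t+\eta^0_t,\qquad \sum_{t=1}^{T+1}x_t^\top\mathsf Q_tx_t+\sum_{t=1}^T\big(u_t^\top\mathsf R^1_tu_t-v_t^\top\mathsf R^2_tv_t\big),\tag{1}$$
with $\mathsf Q_t\succeq0$ and $\mathsf R^i_t\succ0$. Before acting, player $i$ observes $\mathsf C^i_tx_t+\eta^i_t$. Each player remembers its own observations and actions and sees nothing else. The initial state and the noises are independent centered Gaussians, and the measurement noises have nonsingular covariances.

Stack all vectors in time order, and let each player subtract the direct effect of its own past actions from its observations. The game becomes
$$y=Gv+Ew,\qquad z=Hu+Fw,\qquad c(u,v,w)=\xi^\top C\xi,\quad \xi=(u,v,w).\tag{2}$$
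The minimizer observes $y$, the maximizer observes $z$, $w$ is standard Gaussian, and $C$ is symmetric.

A matrix is *causal* if its output at time $t$ depends only on inputs at times $\le t$, and *strictly causal* if it depends only on times $<t$. The matrices $G,H$ are strictly causal, $\operatorname{Cov}(Ew,Fw)\succ0$, and the block $C_{uu}$ is positive definite. We study all games (2) with these three properties. An action or observation at a given time may have dimension zero. We write $n$ for the total dimension of $(u,v,w,y,z)$.

A *strategy* $\alpha$ of the minimizer sets $u_t=\alpha_t(y_1,\dots,y_t,e)$. Here $e$ is a private standard Gaussian seed and $\alpha_t$ is a Borel map of polynomial growth. The growth condition only serves to make all expectations finite. Strategies $\beta$ of the maximizer are defined likewise, with seed $e'$, and $J(\alpha,\beta)=\mathbb E\,c$.

*Gaussian strategies* $\phi=(K,D)$ and $\psi=(L,M)$ have the form
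$$u=Ky+De,\qquad v=Lz+Me',\tag{3}$$
where $K,L$ are causal and $D,M$ are square and lower triangular with nonnegative diagonals. Such a strategy is *regular* if that diagonal is positive. The letters $\phi,\psi$ always denote Gaussian strategies.

The curvature that a player faces depends on the opponent's gain. Define symmetric matrices $S(K)$ and $R(L)$ by
$$v^\top S(K)v=-c(KGv,v,0),\qquad u^\top R(L)u=c(u,LHu,0).\tag{4}$$
Either may be indefinite.

### 2.2 Nikaido–Isoda Reformulation

For $\tau\in(0,1]$ and regular strategies, let
$$J_\tau(\phi,\psi)=J(\phi,\psi)-2\tau\log\det D+2\tau\log\det M.$$
Up to constants, the log-determinants are the total entropies of the two policies. Put $\theta=(\phi,\psi)$ and define
$$\Phi_\tau(\phi)=\sup_{\psi'}J_\tau(\phi,\psi'),\qquad\Psi_\tau(\psi)=\inf_{\phi'}J_\tau(\phi',\psi),\qquad g_\tau(\theta)=\Phi_\tau(\phi)-\Psi_\tau(\psi)\ge0.$$
The function $g_\tau$ is the NI gap. We define $\Phi_0,\Psi_0,g_0$ in the same way from $J$, using all Gaussian strategies.

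**Proposition 1.** *Fix $\phi$, and let $S=S(K)$.*

1. *If $\Phi_0(\phi)<\infty$, then $S\succeq0$ and $J(\phi,\beta)\le\Phi_0(\phi)$ for every strategy $\beta$.*
2. *Let $\phi$ be regular. Then $\Phi_\tau(\phi)<\infty$ if and only if $S\succ0$. In that case the best response $\hat\psi$ is unique and smooth in $\phi$, we have $\nabla\Phi_\tau(\phi)=\nabla_\phi J_\tau(\phi,\hat\psi)$, and*
$$\Phi_\tau(\phi)=\Phi_0(\phi)-\tau\log\det S-2\tau\log\det D+\tau(\log\tau-1)\dim v.\tag{5}$$

*The same statements hold with the players exchanged.*

Thus $g_\tau$ is finite and smooth exactly on the open set
$$\mathcal D=\{\theta\text{ regular}:\ S(K)\succ0,\ R(L)\succ0\}.$$

### 2.3 A Policy Gradient Method

Suppose that $C_{vv}\prec0$. Theorem 2 shows how to arrange this. For $s\in[0,1]$, let game $s$ have data
$$sG,\quad sH,\quad E,\quad F,\quad sC+(1-s)\operatorname{diag}(C_{uu},C_{vv},C_{ww}),$$
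and write $g^s_\tau$ for its gap. The players do not interact in game $0$, and game $1$ is the original game. Each iteration of CONIC has three steps.

**Step 1: Best responses.** Compute $\hat\psi$ and $\hat\phi$ from the closed form (9) in Appendix B.

**Step 2: Gap descent.** Take a gradient step on $g^s_\tau$, using Proposition 1.

**Step 3: Continuation.** Increase $s$ slightly.

> **Algorithm 1 (CONIC).** Input: $\tau$ and an integer $\Omega$.
>
> 1. Set $s=0$, $K=0$, $L=0$, $DD^\top=\tau C_{uu}^{-1}$ and $MM^\top=-\tau C_{vv}^{-1}$.
> 2. Repeat $4\Omega^5$ times:
>    - compute the best responses $\hat\psi$ to $\phi$ and $\hat\phi$ to $\psi$ in game $s$;
>    - set $\theta\leftarrow\theta-\frac1{2\Omega^2}\big(\nabla_\phi J_\tau(\phi,\hat\psi),\,-\nabla_\psi J_\tau(\hat\phi,\psi)\big)$, with gradients taken in game $s$;
>    - set $s\leftarrow s+1/(4\Omega^5)$.
> 3. Return $\theta$.

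## 3 Theoretical Analysis of CONIC

**Assumption 1.** $C_{vv}\prec0$.

Under this assumption, fix a condition number $\kappa\ge2$ such that $C,G,H,E,F$ have spectral norm at most $\kappa$ and
$$C_{uu}\succeq I/\kappa,\qquad-C_{vv}\succeq I/\kappa,\qquad\operatorname{Cov}(Ew,Fw)\succeq I/\kappa.$$
The same $\kappa$ works for every game $s$. All constants hidden in $O(\cdot)$ are universal.

*Remark 1.* Assumption 1 is the usual open-loop concavity condition. It does not make $J$ convex–concave in the feedback gains. It is in force throughout this section except in Theorem 2.

### 3.1 Properties of the NI Function

The first lemma is the PŁ inequality. In suitable local coordinates its constants depend only on $\tau$.

**Lemma 1.** *There are linear maps $\mathcal Q(\theta)$, smooth in $\theta\in\mathcal D$ and constructed in Appendix C.1, such that*
$$\|\mathcal Q(\theta)^\top\nabla g_\tau(\theta)\|^2\ \ge\ \min\{2\tau g_\tau(\theta),\ \tau^2/4\}.$$

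The entropy terms in (5) act as a barrier for $\mathcal D$. The gap therefore has a minimizer, and by Lemma 1 its minimum is zero.

**Lemma 2.** *The sublevel sets of $g_\tau$ are compact subsets of $\mathcal D$. The function has exactly one stationary point $\theta_\tau$, and $g_\tau(\theta_\tau)=0$. Moreover $\|\theta_\tau\|\le(n\kappa)^{O(1)}$ uniformly in $\tau$. Every $\theta\in\mathcal D$ with $\|\theta-\theta_\tau\|\le1$ satisfies*
$$g_0(\theta)\le g_\tau(\theta)+O\big(\tau n\log(n\kappa/\tau)\big).\tag{6}$$

Bounded gains alone allow the closed loop to grow exponentially in $T$. The next lemma excludes this when both curvatures have the right sign.

**Lemma 3.** *If $S(K)\succeq0$ and $R(L)\succeq0$, then $(I-LHKG)^{-1}$ and $(I-KGLH)^{-1}$ have spectral norm at most $2n^2\kappa^8$.*

**Lemma 4.** *There is a universal $c_0$ such that the following holds for every $\Omega\ge(n\kappa/\tau)^{c_0}$. If $g^s_\tau(\theta)\le1/\Omega$, then:*

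1. *$\theta$ is within distance $1$ of the zero of $g^s_\tau$;*
2. *$(s',\theta')\mapsto g_\tau^{s'}(\theta')$ is finite within distance $1/\Omega$ of $(s,\theta)$, with first and second derivatives bounded by $\Omega$;*
3. *$\|\nabla g^s_\tau(\theta)\|^2\ge g^s_\tau(\theta)/\Omega$.*

### 3.2 Existence and Convergence Results

**Theorem 1.** *Under Assumption 1, there are Gaussian strategies $\phi^*,\psi^*$ such that, for all strategies $\alpha,\beta$,*
$$J(\phi^*,\beta)\le J(\phi^*,\psi^*)\le J(\alpha,\psi^*).$$

For the general case, define the *margin* $\sigma_*=\sup_K\lambda_{\min}(S(K))$, with the supremum over causal $K$. Since $C_{uu}\succ0$, the margin is the value of a semidefinite program.

**Theorem 2.** *Every game (2), with or without Assumption 1, satisfies*
$$\inf_\phi\sup_\beta J(\phi,\beta)=\sup_\psi\inf_\alpha J(\alpha,\psi)\in(-\infty,+\infty].$$

1. *If $\sigma_*>0$, a linear change of variables gives a game satisfying Assumption 1, and a Gaussian saddle point exists.*
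2. *If $\sigma_*<0$, the value is $+\infty$.*
3. *If $\sigma_*=0$ and the value is finite, the minimizer has an optimal Gaussian strategy.*

**Theorem 3.** *Suppose Assumption 1 holds.*

1. *From any point of $\mathcal D$, gradient descent on $g_\tau$ with a sufficiently small constant step drives $g_\tau$ to zero at a linear rate.*
2. *Let $\epsilon\in(0,1)$. Take $\tau=\epsilon/(c_1n\log(n\kappa/\epsilon))$, with $c_1$ a large universal constant, and $\Omega=\lceil(n\kappa/\tau)^{c_0}\rceil$. Then CONIC uses $(n\kappa/\epsilon)^{O(1)}$ arithmetic operations and square roots, and its output satisfies*
$$\sup_\beta J(\phi,\beta)-\inf_\alpha J(\alpha,\psi)\le\epsilon.$$

*Remark 2.* At a Gaussian saddle point, $\operatorname{rank}M\le\dim\ker S(K)$ and $\operatorname{rank}D\le\dim\ker R(L)$. Indeed, $S\succeq0$, and the last term of (8) must vanish at a best response. The saddle point is therefore pure and linear whenever both curvatures are nonsingular.

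*Remark 3.* Nonzero means add constants to the observations and linear terms to $c$. Under Assumption 1 the $(u,v)$ block of $C$ is invertible, so translating $(u,v)$ removes the terms linear in the actions. Theorems 1 and 3 then hold with affine feedback.

## 4 An Illustrative Example

The minimizer has no observation and chooses a scalar $u$. In the next period the maximizer sees $z=u+w$ and chooses $v$. Let
$$c=u^2-v^2+4vw.$$
This is a small jamming game in the spirit of Başar (1983), and it satisfies Assumption 1.

Against $v=z$, every strategy of the minimizer gives $\mathbb E[2uw+3w^2]=3$. Against $u=e$, the best response is $v=2\mathbb E[w\mid z]=z$. So these two strategies form a saddle point with value $3$. A deterministic $u$ lets the maximizer recover $w$ and obtain at least $4$. Thus Theorem 1 would be false for pure strategies.

The example also shows why we regularize. Here $\Phi_0(D)=D^2+4/(1+D^2)$ has a spurious stationary point at $D=0$. The corresponding pair $u=0$, $v=2z$ solves the first-order equations for pure linear strategies. Yet $R(2)=-3$, so the minimizer has no best response to $v=2z$. For $\tau>0$, stationarity reads $D^2R(L)=\tau$, which forces positive curvature.

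## 5 Concluding Remarks

A PŁ inequality for the NI gap can serve as an existence proof when dynamic programming is unavailable. For zero-sum LQG games with private observations, it gives Gaussian saddle points and a polynomial approximation scheme.

Our results concern discrete time, finite horizons and nondegenerate measurement noise. The complexity bound counts real arithmetic operations, and its exponent is not optimized. The number $\kappa$ can be exponential in $T$ for unstable systems. Continuous time, infinite horizons and a bound polynomial in $\log(\kappa/\epsilon)$ are not settled here.

## A Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The causal part of $X$ is $[X]_c$, and its lower-triangular part is $\operatorname{tril}X$. Exchanging the players and negating $C$ turns a statement into its *mirror*. The proof of Proposition 1 does not use the sign of $C_{uu}$, and under Assumption 1 the model is symmetric. In both cases it suffices to treat one player.

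**Closed-loop coordinates.** Let $\Gamma$ be strictly causal and put $\tilde z=z-\Gamma v$. By induction on $t$, a strategy written in terms of $z$ can be rewritten in terms of $\tilde z$, and conversely. Polynomial growth is preserved. A Gaussian strategy becomes $v=\tilde L\tilde z+\tilde Me'$, where
$$(\tilde L,\tilde M)=(I-L\Gamma)^{-1}(L,M),\qquad(L,M)=(I+\tilde L\Gamma)^{-1}(\tilde L,\tilde M).\tag{7}$$
The matrices $L\Gamma$ and $\tilde L\Gamma$ are strictly lower triangular. So these are mutually inverse polynomial maps that preserve causality, triangularity and the diagonal of $M$. Also $(I+\tilde L\Gamma)^{-1}=I-L\Gamma$.

## B Proofs in Section 2

**Proof of Proposition 1.** Fix $\phi$ and let $\omega=(w,e)$. Substituting $u=Ky+De$ into (2) gives $\xi=Pv+N\omega$ and $z=\Gamma v+\tilde z$, where
$$P=\begin{bmatrix}KG\\I\\0\end{bmatrix},\quad N=\begin{bmatrix}KE&D\\0&0\\I&0\end{bmatrix},\quad\Gamma=HKG,\quad\tilde z=(HKE+F)w+HDe.$$
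Note that $S=-P^\top CP$ and that $\tilde z$ does not depend on the maximizer's strategy. Put $\Lambda=\operatorname{Cov}(\tilde z)$ and $B=P^\top CN\,\mathbb E[\omega\tilde z^\top]$. Then
$$\Lambda\succeq[HK\ \ I]\operatorname{Cov}(Ew,Fw)[HK\ \ I]^\top\succeq\lambda_{\min}(\operatorname{Cov}(Ew,Fw))\,I\succ0.$$
In the coordinates (7),
$$J(\phi,\psi)=\operatorname{tr}(N^\top CN)+2\langle B,\tilde L\rangle-\operatorname{tr}(\tilde L^\top S\tilde L\Lambda)-\operatorname{tr}(\tilde M^\top S\tilde M).\tag{8}$$
In particular, $J$ is a polynomial in $(\phi,\psi)$.

*Part 1.* The matrix $\tilde M\tilde M^\top$ ranges over all positive semidefinite matrices, so $\Phi_0(\phi)<\infty$ forces $S\succeq0$. The concave quadratic in $\tilde L$ is bounded above, so it has a maximizer $\tilde L^*$.

The rest is the classical orthogonality argument (Radner, 1962). Put $v^*=\tilde L^*\tilde z$ and $r=P^\top CN\omega-Sv^*$. Optimality gives
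$$[\mathbb E\,r\tilde z^\top]_c=[B-S\tilde L^*\Lambda]_c=0.$$
By joint Gaussianity, the centered vector $r_t$ is independent of $(\tilde z_1,\dots,\tilde z_t,e')$. Under any strategy $\beta$, the difference $\delta_t=v_t-v^*_t$ is a square-integrable function of those variables. Hence $\mathbb E\langle r,\delta\rangle=0$, and
$$J(\phi,\beta)=\Phi_0(\phi)+2\mathbb E\langle r,\delta\rangle-\mathbb E\,\delta^\top S\delta\le\Phi_0(\phi).$$

*Part 2.* Suppose $q^\top Sq\le0$ for a unit vector $q$. Take $\tilde L=0$ and $\tilde M\tilde M^\top=I+\lambda qq^\top$. Then $J_\tau\to\infty$ as $\lambda\to\infty$.

Suppose instead that $S\succ0$. Factor $S=U^\top U$ and $\Lambda=WW^\top$, where $U,W$ are lower triangular with positive diagonals. The first is the Cholesky factorization in reversed order. The substitutions $X=U\tilde LW$ and $Y=U\tilde M$ are bijections of the causal matrices and of the lower-triangular matrices with positive diagonal, respectively. The part of $J_\tau$ that depends on them is
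$$2\langle U^{-\top}BW^{-\top},X\rangle-\|X\|^2-\|Y\|^2+2\tau\log\det Y.$$
Its unique maximizer gives
$$\tilde L=U^{-1}[U^{-\top}BW^{-\top}]_cW^{-1},\qquad\tilde M=\sqrt\tau\,U^{-1},\tag{9}$$
and (7) then gives $\hat\psi$. The same calculation with $\tau=0$ yields
$$\Phi_0(\phi)=\operatorname{tr}(N^\top CN)+\|[U^{-\top}BW^{-\top}]_c\|^2.\tag{10}$$
Substituting (9) into $J_\tau$ proves (5). Finally, $\hat\psi$ is smooth in $\phi$ and $\nabla_\psi J_\tau(\phi,\hat\psi)=0$, so the chain rule gives the gradient formula. ∎

## C Proofs in Section 3

### C.1 Proof of Lemma 1

Fix any regular pair $(\phi,\psi)$, with no assumption on the sign of $S$. Use the notation of Appendix B. Let $\chi_{\phi,\psi}(X,Y)$ be the maximizer's strategy whose closed-loop coordinates against $\phi$ are
$$\big(\tilde L+\tilde MXW^{-1},\ \tilde M(I+Y)\big).$$
Here $X$ is causal and $Y$ is lower triangular with all $Y_{ii}>-1$. This chart is a bijection onto the regular strategies, and it sends $0$ to $\psi$.

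Let $\nu=(\nu_X,\nu_Y)$ be the gradient of $J_\tau(\phi,\chi_{\phi,\psi}(\cdot))$ at $0$, and let $Z=\tilde M^\top S\tilde M/\tau$. Expanding (8) gives $\nu_Y=2\tau\operatorname{tril}(I-Z)$ and the exact identity
$$\begin{aligned}J_\tau(\phi,\chi_{\phi,\psi}(X,Y))-J_\tau(\phi,\psi)={}&\langle\nu,(X,Y)\rangle-\tau\operatorname{tr}(X^\top ZX)-\tau\operatorname{tr}(Y^\top ZY)\\&-2\tau\sum_i\big(Y_{ii}-\log(1+Y_{ii})\big).\end{aligned}\tag{11}$$

Suppose $\|\nu\|\le\tau/2$. Since $I-Z$ is symmetric,
$$\|I-Z\|\le\sqrt2\,\|\operatorname{tril}(I-Z)\|\le\sqrt2/4<1/2.$$
Thus $Z\succeq I/2$. The sum in (11) is nonnegative, so the right side of (11) is at most $\langle\nu,(X,Y)\rangle-\frac\tau2\|(X,Y)\|^2$. Maximizing over $(X,Y)$ proves
$$\|\nu\|\le\tau/2\quad\Longrightarrow\quad\Phi_\tau(\phi)-J_\tau(\phi,\psi)\le\|\nu\|^2/(2\tau).\tag{12}$$

Now let $\theta=(\phi,\psi)\in\mathcal D$, with best responses $\hat\psi$ to $\phi$ and $\hat\phi$ to $\psi$. Let $\mathcal Q_2$ be the Jacobian at $0$ of $\chi_{\hat\phi,\psi}$. Let $\mathcal Q_1$ be that of the mirror chart at $(\phi,\hat\psi)$, and set $\mathcal Q(\theta)=\operatorname{diag}(\mathcal Q_1,\mathcal Q_2)$. By Proposition 1, the two chart gradients are $\nu_1=\mathcal Q_1^\top\nabla\Phi_\tau(\phi)$ and $\nu_2=\mathcal Q_2^\top\nabla\Psi_\tau(\psi)$. Therefore
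$$\|\mathcal Q^\top\nabla g_\tau\|^2=\|\nu_1\|^2+\|\nu_2\|^2.$$

If this exceeds $\tau^2/4$, we are done. Otherwise apply (12) at $(\hat\phi,\psi)$ and its mirror at $(\phi,\hat\psi)$:
$$\Phi_\tau(\hat\phi)-\Psi_\tau(\psi)\le\frac{\|\nu_2\|^2}{2\tau},\qquad\Phi_\tau(\phi)-\Psi_\tau(\hat\psi)\le\frac{\|\nu_1\|^2}{2\tau}.$$
The left sides add up to $g_\tau(\phi,\psi)+g_\tau(\hat\phi,\hat\psi)$. The second gap is nonnegative, which proves the lemma. ∎

### C.2 Proof of Lemma 2

We have $c(u,0,w)\ge\|u\|^2/(2\kappa)-3\kappa^3\|w\|^2$. When $v=0$, we also have $\mathbb E\|u\|^2=\|KE\|^2+\|D\|^2\ge\|\phi\|^2/\kappa$. Hence
$$\Phi_0(\phi)\ge J(\phi,0)=\operatorname{tr}(N^\top CN)\ge\frac{\|\phi\|^2}{2\kappa^2}-3n\kappa^3.\tag{13}$$
This bound does not use the sign of $C_{vv}$. Next, $\|S\|_2\le\kappa^3(1+\|\phi\|)^2$ and $D_{ii}\le\|\phi\|$, so (5) gives
$$\Phi_0(\phi)\le\Phi_\tau(\phi)+\tau n\big(1+\log(1/\tau)+3\log\kappa+2\log(1+\|\phi\|)\big).\tag{14}$$
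Since $\tau(1+\log(1/\tau))\le1$, the two bounds combine to
$$\Phi_\tau(\phi)\ge\frac{\|\phi\|^2}{2\kappa^2}-2n\|\phi\|-4n\kappa^3.\tag{15}$$

Thus $\Phi_\tau$ is bounded below and has bounded sublevel sets. On such a set, (5) and (13) bound $\det S\cdot(\det D)^2$ away from zero. The sublevel sets are therefore compact subsets of the domain of $\Phi_\tau$. The mirror statement holds for $-\Psi_\tau$, so $g_\tau$ has compact sublevel sets in $\mathcal D$.

Assumption 1 gives $((0,I),(0,I))\in\mathcal D$, so $g_\tau$ has a minimizer $\theta_\tau=(\phi_\tau,\psi_\tau)$. By Lemma 1, every stationary point is a zero of $g_\tau$. If $(\phi,\psi)$ and $(\phi',\psi')$ are zeros, then $g_\tau(\phi,\psi')+g_\tau(\phi',\psi)=0$. So $\psi$ and $\psi'$ are both best responses to $\phi$, and they are equal. Likewise $\phi=\phi'$.

Finally, $\phi_\tau$ minimizes $\Phi_\tau$, and (5) and (10) give $\Phi_\tau((0,I))\le(n\kappa)^{O(1)}$. By (15), $\|\phi_\tau\|\le(n\kappa)^{O(1)}$, and the same holds for $\psi_\tau$. Adding (14) to its mirror proves (6). ∎

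### C.3 Proof of Lemma 3

We combine a sector argument in the style of Zames (1966) with a triangular factorization of the kind studied by Golub & Van Loan (1979).

Let $C_a$ be the $(u,v)$ block of $C$, and put
$$A=\operatorname{diag}(I,-I)\,C_a,\qquad\mathcal T=\begin{bmatrix}I&-KG\\-LH&I\end{bmatrix}^{-1}.$$
The two matrices in the lemma are the diagonal blocks of $\mathcal T$. We have $\|A\|_2\le\kappa$, and the symmetric part of $A$ is $\operatorname{diag}(C_{uu},-C_{vv})\succeq I/\kappa$.

Take $d=(d_u,d_v)$ and $a=(u,v)=\mathcal Td$. Then $a-(0,d_v)=(u,LHu)$ and $a-(d_u,0)=(KGv,v)$. Evaluating the quadratic form $C_a$ at these two vectors and subtracting gives
$$2d^\top A\mathcal Td-d^\top Ad=u^\top Ru+v^\top Sv\ge0.$$
So $A\mathcal T$ has positive semidefinite symmetric part.

Reorder the coordinates of $(u,v)$ by time. Then $\mathcal T$ is unit lower triangular. Let $V$ be the unit lower-triangular matrix whose column $V_i$ has subdiagonal part $-A_{>i,>i}^{-\top}A_{i,>i}^\top$. By construction, $V^\top A$ is lower triangular. Every principal submatrix of $A$ has an inverse of spectral norm at most $\kappa$, so $\|V_i\|\le\sqrt2\kappa^2$.

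The lower-triangular matrices $V^\top A$, $X_0=V^\top AV$ and $X=V^\top A\mathcal TV$ share the same diagonal entries $\delta_i$. These satisfy
$$1/\kappa\le V_i^\top AV_i=\delta_i=(V^\top A)_{ii}\le\sqrt2\kappa^3.$$
Since $X$ is triangular and $X+X^\top\succeq0$,
$$\|X\|\le\|X+X^\top\|/\sqrt2\le\sqrt2\operatorname{tr}X\le2n\kappa^3.$$
For every $q$ we have $q^\top A^{-1}q\ge\|A^{-1}q\|^2/\kappa\ge\|q\|^2/\kappa^3$. Hence
$$\kappa^{-3}\|V^{-1}\|^2\le\operatorname{tr}(V^{-1}A^{-1}V^{-\top})=\operatorname{tr}X_0^{-1}=\sum_i\delta_i^{-1}\le n\kappa.$$
Thus $\mathcal T=A^{-1}V^{-\top}XV^{-1}$ has spectral norm at most $\kappa\cdot n\kappa^4\cdot2n\kappa^3=2n^2\kappa^8$. ∎

### C.4 Proof of Lemma 4

Put $\rho=n\kappa/\tau$, and call a quantity *moderate* if its norm is at most $\rho^{O(1)}$. Fix $s$, and let $\theta^s=(\phi^s,\psi^s)$ be the zero of $g_\tau^s$.

**Bounds at $\theta^s$.** By Lemma 2, $\theta^s$ is moderate. So are $S,\Lambda,B,U,W$ and $(I+\tilde L\Gamma)^{-1}=I-L\Gamma$. By Lemma 3, $(I-L\Gamma)^{-1}$ is moderate, and hence so are $\tilde L$ and $\tilde M$.

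Since $\psi^s$ is the best response to $\phi^s$, (9) gives $U^{-1}=\tilde M/\sqrt\tau$. Thus $U^{-1}$ and $S^{-1}$ are moderate, as is each $1/M_{ii}=U_{ii}/\sqrt\tau$. Finally, $\Lambda\succeq I/\kappa$, so $\Lambda^{-1}$ and $W^{-1}$ are moderate. The mirror bounds hold too.

**Bounds near $\theta^s$.** Call a map *tame* at a point if it is smooth on a ball of radius $\rho^{-O(1)}$ around that point, with moderate values and moderate first and second derivatives. By the chain rule, a composition of a bounded number of tame maps is tame. The following operations are tame at moderate arguments:

- sums, products, transposes, traces, formation of blocks and causal truncation;
- inversion, when the inverse is moderate;
- the sum of the logarithms of positive diagonal entries, when their reciprocals are moderate;
- Cholesky factorization in either order, when the inverse is moderate.

For the last item, write $\Lambda+\Delta=W(I+W^{-1}\Delta W^{-\top})W^\top$. This reduces the claim to a neighborhood of $I$. There the factorization inverts the quadratic map $Y\mapsto Y+Y^\top+YY^\top$ on lower-triangular matrices. Since $\|Y+Y^\top\|\ge\sqrt2\|Y\|$, the inverse function theorem applies with constants independent of dimension.

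By (5), (7), (9) and (10), the gap is a composition of a bounded number of these operations, as a function of $(s',\theta')$. The same is true of the two charts defining $\mathcal Q$, as functions of $(s',\theta',X,Y)$. The number of operations does not depend on $n$ or $T$.

At $(s,\theta^s,0,0)$ the best responses are $\phi^s$ and $\psi^s$. So the bounds at $\theta^s$ verify the requirement of every operation. Hence there is a moderate $\Omega_1\ge1$ such that, within distance $1/\Omega_1$ of this point, the gap and both charts are defined and have first and second derivatives bounded by $\Omega_1$. In particular, $\|\mathcal Q\|_2\le\Omega_1$ there.

**A small gap implies proximity.** At $\theta^s$ we have $\nu=0$ and $Z=I$ in (11). Write $\psi=\chi_{\phi^s,\psi^s}(X,Y)$, and let $(X',Y')$ be the mirror coordinates of $\phi$. Then (11) and its mirror give
$$g^s_\tau(\theta)\ge J_\tau(\phi,\psi^s)-J_\tau(\phi^s,\psi)\ge\tau\|(X,Y,X',Y')\|^2.$$
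Choose $c_0$ so that $\Omega\ge8\Omega_1^4/\tau$. If $g^s_\tau(\theta)\le1/\Omega$, the chart coordinates have norm at most $1/(2\Omega_1^2)$. Therefore $\|\theta-\theta^s\|\le1/(2\Omega_1)$. Since also $1/\Omega\le1/(2\Omega_1)$, parts 1 and 2 follow.

Moreover $g_\tau^s(\theta)\le\tau/8$, so the minimum in Lemma 1 equals $2\tau g_\tau^s(\theta)$. Thus
$$\|\nabla g^s_\tau(\theta)\|^2\ge2\tau g^s_\tau(\theta)/\Omega_1^2\ge g^s_\tau(\theta)/\Omega.\qquad∎$$

### C.5 Proof of Theorem 1

By Lemma 2, the points $\theta_\tau$ are bounded and $g_0(\theta_\tau)\to0$ as $\tau\downarrow0$. Let $(\phi^*,\psi^*)$ be a limit point. For all Gaussian $\phi,\psi$,
$$J(\phi_\tau,\psi)-J(\phi,\psi_\tau)\le g_0(\theta_\tau).$$
Since $J$ is a polynomial, the limit gives $J(\phi^*,\psi)\le J(\phi,\psi^*)$. Hence $\Phi_0(\phi^*)=J(\phi^*,\psi^*)=\Psi_0(\psi^*)$. Part 1 of Proposition 1 and its mirror extend the saddle inequalities to all strategies. ∎

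### C.6 Proof of Theorem 2

Let $\underline V=\sup_\psi\inf_\alpha J$ and $\overline V=\inf_\phi\sup_\beta J$. Always $\underline V\le\overline V$. Taking $v=0$ shows that $\underline V>-\infty$.

*Case $\sigma_*>0$.* Choose $K_0$ with $S(K_0)\succ0$. Put $u'=u-K_0y$ and $z'=z-HK_0Gv$. Then
$$y=Gv+Ew,\qquad z'=Hu'+(HK_0E+F)w.$$
The joint noise covariance remains positive definite. The payoff is a quadratic form $C'$ in $(u',v,w)$, with $C'_{uu}=C_{uu}$ and $C'_{vv}=-S(K_0)\prec0$. By Appendix A, this change of variables is a bijection on each player's strategies and preserves Gaussian strategies. Theorem 1 now applies.

*Case $\sigma_*<0$.* The continuous function $\operatorname{tr}(S(K)\Sigma)$ is concave in $K$, because $C_{uu}\succ0$. It is linear on the compact convex set $\{\Sigma\succeq0:\operatorname{tr}\Sigma=1\}$. For such a function, Sion's (1958) theorem gives $\sup_K\min_\Sigma=\min_\Sigma\sup_K$. So some $\Sigma$ satisfies $\operatorname{tr}(S(K)\Sigma)\le\sigma_*$ for every $K$.

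Let $\psi_\lambda=(0,M)$ with $MM^\top=\lambda\Sigma$. By (8) and (13), $J(\phi,\psi_\lambda)\ge\lambda|\sigma_*|-b$ for all $\phi$, with $b$ independent of $\phi$ and $\lambda$. The mirror of part 1 of Proposition 1 extends this bound to all $\alpha$. Letting $\lambda\to\infty$ gives $\underline V=+\infty$.

*Case $\sigma_*=0$.* We may assume $\underline V<\infty$. For $\delta>0$, let $J^\delta$ be the expectation of $c-\delta\|v\|^2$. This game has margin $\delta$, so it has a Gaussian saddle point $(\phi_\delta,\psi_\delta)$. Its value $V_\delta$ is at most $\underline V$, because $J^\delta\le J$.

Since $J(\phi_\delta,0)=J^\delta(\phi_\delta,0)\le\underline V$, the bound (13) shows that the $\phi_\delta$ are bounded. Let $\phi$ be a limit point as $\delta\downarrow0$. Along the corresponding subsequence,
$$J(\phi,\psi)=\lim J^\delta(\phi_\delta,\psi)\le\underline V\quad\text{for every }\psi.$$
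By Proposition 1, $\sup_\beta J(\phi,\beta)\le\underline V$. Hence $\overline V=\underline V$ and $\phi$ is optimal. ∎

### C.7 Proof of Theorem 3

*Part 1.* The initial sublevel set is compact by Lemma 2. Both $\mathcal Q$ and $g_\tau$ are bounded on it, so Lemma 1 gives $\|\nabla g_\tau\|^2\ge\mu g_\tau$ there, for some $\mu>0$. The gradient and Hessian are bounded on a compact neighborhood of this set inside $\mathcal D$. A sufficiently small step $\eta$ therefore stays in that neighborhood and decreases $g_\tau$ by at least $\eta\|\nabla g_\tau\|^2/2$. The next iterate lies in the sublevel set, and the gap has shrunk by the factor $1-\eta\mu/2$.

*Part 2.* We show by induction that $g^s_\tau(\theta)\le1/\Omega$ throughout the algorithm. Initially the gap is zero, since the players do not interact in game $0$ and each plays (9) or its mirror.

Suppose the bound holds at $(s,\theta)$, and let $(s^+,\theta^+)$ be the next iterate. By Lemma 4, $\|\theta^+-\theta\|\le1/(2\Omega)$. So both the gradient step and the change in $s$ stay within distance $1/\Omega$ of $(s,\theta)$. Parts 2 and 3 of that lemma give
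$$g^s_\tau(\theta^+)\le g^s_\tau(\theta)-\frac{\|\nabla g_\tau^s(\theta)\|^2}{4\Omega^2}\le\Big(1-\frac1{4\Omega^3}\Big)g^s_\tau(\theta).$$
The derivative in $s$ is at most $\Omega$, so
$$g^{s^+}_\tau(\theta^+)\le\Big(1-\frac1{4\Omega^3}\Big)\frac1\Omega+\frac{\Omega}{4\Omega^5}=\frac1\Omega.$$

At termination $s=1$, $g_\tau(\theta)\le1/\Omega\le\tau$ and $\|\theta-\theta_\tau\|\le1$. By (6), $g_0(\theta)=O(\tau n\log(n\kappa/\tau))$, which is at most $\epsilon$ when $c_1$ is large. Proposition 1 extends this bound to arbitrary deviations.

Each iteration uses a bounded number of matrix products, inversions and Cholesky factorizations, at cost $O(n^3)$. There are $4\Omega^5=(n\kappa/\epsilon)^{O(1)}$ iterations. ∎
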